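# The Bethe Approximation Is a Lower Bound for Every O(N) Ferromagnet in an Aligned Field

Claude

*Autonomous unpublished manuscript*

## Abstract

For attractive graphical models with scalar variables, the Bethe partition function never exceeds the true partition function. The known proofs sort the values of the variables, so they do not apply to directions or vectors. We prove that the bound nevertheless holds for $O(N)$ ferromagnets, including the XY, Heisenberg, and $N$-component $|\varphi|^4$ models. It holds on every finite graph, in every dimension $N$, for arbitrary rotation-invariant priors, and for arbitrary nonnegative couplings, provided that the external fields point in a common direction. We also determine how wide a circular cone of field directions can be allowed for unit vectors: a right angle when $N=2$, and only a single ray when $N\ge3$. The proof combines graph covers with a symmetry theorem for the Bethe optimum and a second Griffiths inequality for vector spins on trees.

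## 1 INTRODUCTION

Many inference problems have variables that are directions or vectors, such as phases, surface normals, and magnetic moments. The basic graphical model for such data rewards neighbors for pointing the same way, through potentials $\exp(Jx_i\cdot x_j)$ with $x_i\in\mathbb R^N$ and $J\ge0$. This is the $O(N)$ ferromagnet of statistical physics. Its partition function $Z$ is often replaced by the Bethe partition function $Z_{\rm B}$, which loopy belief propagation (BP) attempts to compute (Yedidia et al., 2005). The replacement is far more useful when the sign of the error is known.

Sudderth et al. (2007) conjectured that $Z_{\rm B}\le Z$ for attractive binary models. Ruozzi (2012) proved this for log-supermodular potentials, using the graph cover formula of Vontobel (2013). He later treated the ferromagnetic Potts model with a uniform field (Ruozzi, 2013) and log-supermodular models with real variables (Ruozzi, 2017). A separate line of work obtains the bound for permanents and for real stable factors (Gurvits, 2011; Straszak and Vishnoi, 2017).

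Apart from the Gaussian case, these results say nothing about vector ferromagnets, because a prior such as the constraint $|x_i|=1$ destroys log-supermodularity. For $N\ge3$ the usual substitutes are missing as well. Ginibre's inequality does not hold for general $N$ (Sylvester, 1980), and the second Griffiths inequality is not available on general graphs (see Abdesselam, 2022).

In this work, we show that $Z_{\rm B}\le Z$ for every $O(N)$ ferromagnet with aligned fields (Theorem 3.6). The proof has two stages. For unit vectors, we average each edge potential over the rotations that fix the field. This cannot lower $Z_{\rm B}$ and cannot raise $Z$, and the averaged model has a hidden log-supermodular structure. For general priors, we show that the lengths of the vectors interact attractively on trees, and we transfer this to covers of large girth.

As a consequence, we obtain the exact infimum of the normalized partition function over all $d$-regular graphs (Corollary 3.7). We also show that for $N\ge3$ an arbitrarily small misalignment of the fields can reverse the bound (Theorem 3.8).

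## 2 PREREQUISITES

Let $G=(V,E)$ be a finite simple graph and let $N\ge2$. A graphical model on $G$, also denoted $G$, consists of probability measures $\mu_i$ on $\mathbb R^N$, called priors, and positive continuous potentials $f_i,f_{ij}$ whose logarithms grow at most quadratically. Its partition function is
$$Z(G)=\int\prod_{i\in V}f_i(x_i)\prod_{ij\in E}f_{ij}(x_i,x_j)\prod_{i\in V}\mu_i(dx_i)\in(0,\infty].$$

**Definition 2.1.** *A model is an **$O(N)$ ferromagnet** if each $\mu_i$ is invariant under $O(N)$ and*
$$f_i(x)=e^{h_i\cdot x},\qquad f_{ij}(x,y)=\int e^{Jx\cdot y}\,\lambda_{ij}(dJ),$$
*where each $\lambda_{ij}$ is a compactly supported probability measure on $[0,\infty)$. It is **aligned** if $h_i=b_ie_1$ with $b_i\ge0$ for all $i$. It is a **sphere model** if each $\mu_i$ is the uniform measure $\sigma$ on the unit sphere and each $\lambda_{ij}$ is a point mass at some $J_{ij}$.*

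The sphere models with $N=2$ and $N=3$ are the XY and Heisenberg models.

### 2.1 The Bethe Free Energy

A collection $\tau$ of pseudomarginals consists of probability measures $\tau_i$ with finite second moments and, for each edge, a coupling $\tau_{ij}$ of $\tau_i$ and $\tau_j$. Write ${\rm KL}(\tau\|\nu)=\int\log(d\tau/d\nu)\,d\tau$ for a finite measure $\nu$, with value $+\infty$ unless $\tau\ll\nu$. The Bethe free energy is
$$F_{\rm B}(G,\tau)=\sum_i\Big[{\rm KL}(\tau_i\|\mu_i)-\int\log f_i\,d\tau_i\Big]+\sum_{ij}\Big[{\rm KL}(\tau_{ij}\|\tau_i\otimes\tau_j)-\int\log f_{ij}\,d\tau_{ij}\Big],$$
and $\log Z_{\rm B}(G)=-\inf_\tau F_{\rm B}(G,\tau)$. When the measures have densities, this is the usual energy minus the Bethe entropy. We will often use the data processing inequality: applying one Markov kernel to both arguments cannot increase ${\rm KL}$.

### 2.2 Graph Covers

An $M$-cover $H$ of $G$ has vertex set $V\times\{1,\dots,M\}$. For each edge $ij$ there is a permutation $\pi_{ij}$, and $(i,m)$ is joined to $(j,\pi_{ij}(m))$. Copies inherit their priors and potentials from $G$. Let $\mathcal C^M(G)$ denote the set of these covers. Copying pseudomarginals from $G$ to $H$ shows that
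$$Z_{\rm B}(G)^M\le Z_{\rm B}(H).\tag{1}$$
Passing to a cover never decreases the girth, and every finite graph has covers of arbitrarily large girth.

**Theorem 2.2** (Vontobel (2013), for finite state spaces)**.** *If the priors have compact support, then $F_{\rm B}$ attains its infimum and*
$$Z_{\rm B}(G)=\limsup_{M\to\infty}\Big(\frac1{|\mathcal C^M(G)|}\sum_{H\in\mathcal C^M(G)}Z(H)\Big)^{1/M}.$$

The compact case reduces to the finite one. Split each support into finitely many small cells, and approximate the log-potentials uniformly within $\epsilon$ by functions of the cells. The logarithm of each side moves by at most $\epsilon(|V|+|E|)$.

The new model has the same $Z(H)$ as the finite model on the cells. It also has the same $Z_{\rm B}$: projecting pseudomarginals onto cells cannot increase the KL terms, while spreading finite pseudomarginals over the cells according to the priors preserves them. Attainment follows from weak compactness and the lower semicontinuity of KL.

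### 2.3 Log-supermodularity

A nonnegative function $g$ is log-supermodular if $g(x)g(y)\le g(x\wedge y)g(x\vee y)$, with minimum and maximum taken coordinatewise. For $x=(x^1,\dots,x^M)$ with $x^m\in\mathbb R^n$, let $z^1(x)\ge\dots\ge z^M(x)$ be the vectors obtained by sorting each coordinate. Sorting by pairwise exchanges shows that a log-supermodular $f$ satisfies
$$\prod_mf(x^m)\le\prod_mf(z^m(x)).\tag{2}$$

**Theorem 2.3** (Ruozzi, 2012, 2017)**.** *Let $\lambda$ be a finite product measure on a product $B$ of compact subsets of $\mathbb R$. Let $f_1,\dots,f_M:B\to\mathbb R_{\ge0}$ and $g:B^M\to\mathbb R_{\ge0}$ be continuous, with $g$ log-supermodular. If $g(x)\le\prod_mf_m(z^m(x))$ for all $x$, then*
$$\int g\,d\lambda^{\otimes M}\le\prod_m\int f_m\,d\lambda .$$

The cited statements use counting measure and Lebesgue measure. The weights of a finitely supported $\lambda$ can be absorbed into $g$ and the $f_m$, and a general $\lambda$ is a weak limit of such measures.

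## 3 THE VECTOR CASE

Write a unit vector as $x=(u,r\omega)$, where $u=x\cdot e_1$, $r=\sqrt{1-u^2}$, and $\omega$ is a unit vector in $\mathbb R^{N-1}$. Under $\sigma$, the variables $|u|$, ${\rm sign}\,u$, and $\omega$ are independent, and the last two are uniform.

Set $\psi(t)=\mathbb E\,e^{t\omega_1}$. This function is log-convex and has nonnegative Taylor coefficients. The second property makes $\log\psi(e^t)$ convex, so $\psi(Jrs)$ is log-supermodular in $(r,s)\in\mathbb R_{\ge0}^2$.

### 3.1 Symmetry and $Z_{\rm B}$

Let $G$ be an aligned sphere model, and let $O(N-1)$ be the subgroup fixing $e_1$. Averaging $f_{ij}$ over this subgroup, separately in each argument, gives
$$\bar f_{ij}(x_i,x_j)=e^{J_{ij}u_iu_j}\,\psi(J_{ij}r_ir_j).$$
Let $\bar G$ be the model with these edge potentials and the original priors and fields.

**Theorem 3.1.** *Every aligned sphere model satisfies $Z_{\rm B}(G)\le Z_{\rm B}(\bar G)$.*

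The proof is in Appendix A. The Bethe free energy need not be convex, so we cannot simply average an optimizer. Instead, we show on every cover that a transverse perturbation of size $s$ raises $\log Z$ by only $O(s^2)$ per vertex. An asymmetric optimizer would gain at first order in $s$.

### 3.2 Correlation Inequalities

**Theorem 3.2.** *Let $H$ be an $M$-cover of a sphere model $G$.*

*(a) If $G$ is aligned, then $Z(\bar G)\le Z(G)$.*

*(b) If $G$ is aligned, then $Z(\bar H)\le Z(\bar G)^M$.*

*(c) If $N=2$ and every $h_i$ has nonnegative coordinates, then $Z(H)\le Z(G)^M$.*

Part (a) follows from an inequality of Herbst (2022). Appendix B gives a direct proof of it and proves (b) and (c). Although $\bar f_{ij}$ need not be log-supermodular in $(u_i,u_j)$, the model becomes log-supermodular in the $|u_i|$ once the signs are summed out.

The case $M=1$ of the next corollary is already the Bethe bound for unit vectors.

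**Corollary 3.3.** *If $H$ is an $M$-cover of an aligned sphere model $G$, then $Z_{\rm B}(H)\le Z(G)^M$.*

*Proof.* We have
$$Z_{\rm B}(H)\le Z_{\rm B}(\bar H)\le Z(\bar H)\le Z(\bar G)^M\le Z(G)^M.$$
The first step is Theorem 3.1. The second combines Theorem 2.2 with Theorem 3.2(b) for the covers of $H$. The last two are parts (b) and (a). □

For general priors we need two further facts about sphere models. Brackets $\langle\cdot\rangle$ denote expectations in the model.

**Theorem 3.4.** *In an aligned sphere model on a finite tree, $\langle u_i\rangle$ for $i\in V$ and $\langle x_i\cdot x_j\rangle$ for $ij\in E$ are nonnegative, nondecreasing functions of all couplings and fields.*

This is a second Griffiths inequality that holds for every $N$. It is proved in Appendix C.

**Lemma 3.5.** *Fix $N$, $d$, and $0<\eta\le C$. Consider aligned sphere models with degrees at most $d$, couplings in $[0,C]$, and fields $b_i\in[\eta,C]$. For every $\epsilon>0$ there is a $k$ such that the ball of radius $k$ around a vertex $i$, with its parameters, determines $\langle u_i\rangle$ and each $\langle x_i\cdot x_j\rangle$, $ij\in E$, to within $\epsilon$.*

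Locality of this kind is a standard consequence of a Lee–Yang theorem (Fröhlich and Rodriguez, 2012). Such a theorem was recently obtained for all $N$ (arXiv:2612.44175; arXiv:2612.50609). We claim no novelty for the lemma, but Appendix D proves it, together with the precise zero-free statement that it needs.

### 3.3 Putting It All Together

**Theorem 3.6.** *Every aligned $O(N)$ ferromagnet satisfies $Z_{\rm B}(G)\le Z(G)$.*

*Proof.* Write $Z_{\rm S}(G;\theta)$ for the partition function of the aligned sphere model with parameters $\theta=(J,b)$, where $J\ge0$ and $b>0$. The coordinates of $\theta$ are indexed by $c\in V\cup E$. For each $g$, fix an $M_g$-cover $G_g$ of $G$ with girth at least $g$.

*Step 1: the large-girth free energy.* Lift $\theta$ to the universal cover of $G$ and fix one copy of $c$. On finite subtrees exhausting its component, differentiate $\log Z_{\rm S}$ with respect to the parameter of that copy. By Lemma 3.5, these derivatives converge locally uniformly to a limit $v^G_c(\theta)$. By Theorem 3.4, $v^G_c$ is nonnegative and nondecreasing. Its value does not change when $G$, $c$, and $\theta$ are lifted to a cover.

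Lemma 3.5 also shows that the gradient of $M_g^{-1}\log Z_{\rm S}(G_g;\theta)$ converges locally uniformly to $v^G$. At $J=0$ this function equals $\log Z_{\rm S}(G;\theta)$ for every $g$. It therefore converges to a $C^1$ function $\Phi^G$ with $\nabla\Phi^G=v^G$.

The same construction applies to every $M$-cover $H$ of $G$. Integrating from $J=0$ gives $\Phi^H=M\Phi^G$ at lifted parameters. It also gives
$$|\log Z_{\rm S}(H;\theta)-\Phi^H(\theta)|\le\epsilon_gM\tag{3}$$
whenever $H$ has girth at least $g$. Here $\theta$ is any parameter vector on $H$, lifted or not, in a fixed range as in Lemma 3.5, and $\epsilon_g\to0$.

Every cover of $G_g$ has girth at least $g$. By (3) and Theorem 2.2, the sphere model on $G_g$ thus has $\log Z_{\rm B}\ge M_g(\Phi^G(\theta)-\epsilon_g)$. Corollary 3.3 now yields
$$\Phi^G(\theta)\le\log Z_{\rm S}(G;\theta).\tag{4}$$

*Step 2: compactly supported priors.* Let $\xi\in[0,R]^{V\cup E}$ list the lengths $\rho_i=|x_i|$ and the couplings $J_{ij}$, and let $\lambda$ be its product law under the $\mu_i$ and $\lambda_{ij}$. Fix $\eta>0$. Let $\theta(\xi)$ have couplings $J_{ij}\rho_i\rho_j$ and fields $b_i\rho_i+\eta$, and use the same formula on covers. For every $M$-cover $H$,
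$$\Big|\log Z(H)-\log\int Z_{\rm S}(H;\theta(\xi))\,d\lambda^{\otimes M}\Big|\le\eta M|V|.\tag{5}$$

Put $\phi^H(\xi)=\Phi^H(\theta(\xi))$. By the chain rule, its partial derivatives are nondecreasing in every coordinate, so $e^{\phi^H}$ is log-supermodular. We claim that
$$\phi^H(\xi^1,\dots,\xi^M)\le\sum_m\phi^G(z^m),\qquad z^m=z^m(\xi).\tag{6}$$

Let $\gamma(t)$ be the piecewise linear path through $z^{M+1}:=0,z^M,\dots,z^1$. In $H$, move the $m$th copy of coordinate $c$ along $\min(\gamma_c(t),\xi^m_c)$. This path runs from $0$ to $\xi$ and stays below the lift of $\gamma(t)$. Along it, the derivative of $\phi^H$ in any copy of $c$ is therefore at most $\partial_c\phi^G(\gamma(t))$.

Between $z^{k+1}$ and $z^k$, exactly $k$ copies of each moving coordinate move. Hence
$$\phi^H(\xi)-\phi^H(0)\le\sum_{k=1}^Mk\,[\phi^G(z^k)-\phi^G(z^{k+1})]=\sum_{k=1}^M\phi^G(z^k)-M\phi^G(0).$$
Since $\phi^H(0)=M\phi^G(0)$, this proves (6).

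Theorem 2.3 gives $\int e^{\phi^H}d\lambda^{\otimes M}\le(\int e^{\phi^G}d\lambda)^M$. Together with (3), (4), and (5), this shows that every $M$-cover of girth at least $g$ satisfies
$$Z(H)^{1/M}\le e^{\epsilon_g+2\eta|V|}Z(G).\tag{7}$$
Apply (7) to all covers of $G_g$. By (1) and Theorem 2.2,
$$Z_{\rm B}(G)\le Z_{\rm B}(G_g)^{1/M_g}\le e^{\epsilon_g+2\eta|V|}Z(G).$$
Let $g\to\infty$ and then $\eta\to0$.

*Step 3: general priors.* Let $G^R$ have priors $\mu_i^R=\mu_i(\,\cdot\mid|x|\le R)$, and fix $\tau$ with finite free energy. Apply the following kernel independently to each variable: keep $x$ if $|x|\le R$, and otherwise redraw it from $\mu_i^R$. The kernel sends $\mu_i$ to $\mu_i^R$ and $\tau$ to pseudomarginals $\tau^R$, so no KL term increases.

The kernel never increases a norm, and $|\log f_{ij}(x,y)|\le C|x||y|$. The energy terms therefore converge as $R\to\infty$, by dominated convergence. Step 2 gives
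$$e^{-F_{\rm B}(G,\tau)}\le\liminf_{R\to\infty}Z_{\rm B}(G^R)\le\lim_{R\to\infty}Z(G^R)=Z(G).\qquad\square$$

The bound is the best one that is valid for all covers of $G$.

**Corollary 3.7.** *For an aligned $O(N)$ ferromagnet with compactly supported priors,*
$$Z_{\rm B}(G)=\inf_M\min_{H\in\mathcal C^M(G)}Z(H)^{1/M}.$$
*In particular, suppose that all vertices share the measure $\nu=f_i\mu_i$ and all edges share the potential $f$. For $d\ge2$ and $p=d/(d-1)$,*
$$\inf_{G\ d\text{-regular}}Z(G)^{1/|E|}=\kappa:=\sup\Big\{\iint f(x,y)g(x)g(y)\,d\nu\,d\nu:\ g\ge0,\ \int g^p\,d\nu=1\Big\}.$$

*Proof.* Theorem 3.6 and (1) give $Z(H)\ge Z_{\rm B}(G)^M$ for every cover. The reverse bound on the infimum follows from Theorem 2.2.

It remains to check that $Z_{\rm B}(G)=\kappa^{|E|}$ for $d$-regular $G$, as in the finite case (Galanis et al., 2015). With $g_i=(d\tau_i/d\nu)^{1/p}$,
$$F_{\rm B}(G,\tau)=\sum_{ij}{\rm KL}\big(\tau_{ij}\,\big\|\,f\cdot(g_i\nu\otimes g_j\nu)\big).$$
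Each term is at least $-\log\iint fg_ig_j\,d\nu\,d\nu$. This is at least $-\log\kappa$ by Cauchy–Schwarz, since $f$ is a positive semidefinite kernel.

Conversely, take a positive continuous $g$ with $\int g^pd\nu=1$, and set $\tau_{ij}=f\cdot(g\nu\otimes g\nu)/c$, where $c$ normalizes. Each term then equals $-\log c-\frac2p{\rm KL}(\tau_i\|g^p\nu)\le-\log c$. Such $g$ suffice in the supremum. □

Finally, we ask how far the fields may deviate from a common direction.

**Theorem 3.8.** *Fix $N\ge2$ and $\alpha\in[0,\pi]$. The bound $Z_{\rm B}\le Z$ holds for all sphere models whose fields satisfy $h_i\cdot e_1\ge|h_i|\cos\alpha$ if and only if either $\alpha=0$, or $N=2$ and $\alpha\le\pi/4$.*

Appendix E gives the proof. The counterexamples are single cycles, and for $N\ge3$ they come from the curvature of the sphere.

## 4 DISCUSSION

Theorem 3.6 applies to every collection of pseudomarginals, not only to the optimal one. Any BP fixed point, or any locally consistent choice from a parametric family, therefore certifies a lower bound on $Z$. In addition, $Z_{\rm B}$ is finite whenever $Z$ is, which can fail even for Gaussian models when they are not attractive (see Ruozzi, 2017).

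Mixtures of couplings include many robust potentials. On the unit sphere, suppose that $f_{ij}(x,y)=F(|x-y|^2)$ with $F>0$ completely monotone and continuous at zero. By Bernstein's theorem, $f_{ij}$ is a uniform limit of multiples of the potentials in Definition 2.1. Both $Z$ and $Z_{\rm B}$ are continuous under such limits, so the bound covers $e^{-\beta|x-y|}$ and $(1+|x-y|^2)^{-\beta}$ for $\beta>0$.

One statement from the scalar theory remains unproved here. For $N\ge3$ we obtain $Z(H)\le Z(G)^M$ only for the averaged model and, in the approximate form (7), for covers of large girth. We do not know whether it holds for every cover of the Heisenberg model.

## A PROOF OF THEOREM 3.1

The logarithms of both sides are Lipschitz in $b$, so we may assume that all $b_i>0$. Let $\tau$ minimize $F_{\rm B}(G,\cdot)$. We first show that each $\tau_k$ is invariant under $O(N-1)$.

Let $v\perp e_1$ be a unit vector and let $R$ be the reflection in $v^\perp$. Let $\varphi$ be 1-Lipschitz with $\varphi\circ R=-\varphi$, so that $|\varphi(x)|\le|x\cdot v|$. Form $G_s$ from $G$ by multiplying $f_k$ by $e^{sb_k\varphi}$, and let $H_s$ be the corresponding perturbation of an $M$-cover $H$.

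In $Z(H_s)$, condition on every $a_j=|x_j\cdot v|$ and on the components orthogonal to $v$. The signs of the $x_j\cdot v$ then form a ferromagnetic Ising model. Its field at $j$ has absolute value at most $|s|b_ja_j$.

The partition function of this Ising model is a power series in the fields with nonnegative coefficients. It can therefore only increase if every field is replaced by $|s|b_ja_j$. The result is the sphere model with fields $b_j(e_1+|s|v)$, which a global rotation turns into the model with fields $\sqrt{1+s^2}\,b_je_1$. Thus
$$Z(H_s)\le Z(H)\exp\Big(\tfrac12s^2M\sum_{i\in V}b_i\Big).$$
Using $\tau$ as a test point for $G_s$ and then applying Theorem 2.2, we get
$$sb_k\int\varphi\,d\tau_k\le\log Z_{\rm B}(G_s)-\log Z_{\rm B}(G)\le\tfrac12s^2\sum_ib_i$$
for all real $s$. Hence $\int\varphi\,d\tau_k=0$ for every such $\varphi$, so $\tau_k$ is $R$-invariant. These reflections generate $O(N-1)$.

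Now apply independent uniform elements of $O(N-1)$ to the two variables of each edge. This kernel sends $\tau_{ij}$ to a measure $\bar\tau_{ij}$ with the same marginals. By invariance, it sends $f_{ij}\cdot(\tau_i\otimes\tau_j)$ to $\bar f_{ij}\cdot(\tau_i\otimes\tau_j)$. The edge term of $F_{\rm B}$ is ${\rm KL}(\tau_{ij}\|f_{ij}\cdot(\tau_i\otimes\tau_j))$, so data processing gives $F_{\rm B}(\bar G,\bar\tau)\le F_{\rm B}(G,\tau)$. □

## B PROOF OF THEOREM 3.2

For (a), condition on the $u_i$. It suffices to show that, for all $K_{ij}\ge0$,
$$\mathbb E\prod_{ij}e^{K_{ij}\omega_i\cdot\omega_j}\ge\prod_{ij}\psi(K_{ij}).\tag{8}$$
The average of $\prod_l(\omega\cdot v_l)$ over $\omega$ is a nonnegative multiple of the sum, over pairings of the indices, of $\prod v_l\cdot v_{l'}$. Integrating out a variable therefore preserves the class of polynomials in the inner products that have nonnegative coefficients.

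Remove one edge $ij$ and integrate out all variables except $\omega_i$ and $\omega_j$. The result $Q(t)$ is a uniform limit of polynomials in $t=\omega_i\cdot\omega_j$ with nonnegative coefficients.

Since $t$ is symmetric, $\mathbb Et^{k+l}\ge\mathbb Et^k\,\mathbb Et^l$. For even $k$ and $l$ this is Chebyshev's inequality, and otherwise the right side is zero and the left side is nonnegative. Hence $\mathbb E[Q(t)e^{K_{ij}t}]\ge\psi(K_{ij})\,\mathbb EQ(t)$, and (8) follows by induction on the number of edges.

For (b) and (c), we sum over signs with the moduli held fixed, a device used for vector spins by Kunz et al. (1976). For $a,b\in\mathbb R^V_{\ge0}$, define
$$I_b^G(a)=2^{-|V|}\sum_{\varepsilon\in\{\pm1\}^V}\exp\Big(\sum_{ij}J_{ij}a_ia_j\varepsilon_i\varepsilon_j+\sum_ib_ia_i\varepsilon_i\Big).$$

**Lemma B.1.** *$I_b^H$ is log-supermodular, and $I_b^H(a)\le\prod_mI_b^G(z^m(a))$.*

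*Proof.* Add to each of $G$ and $H$ a single vertex $o$, adjacent to all others, whose sign is fixed to $+1$. Let $L_G(K)$ be the log-partition function, normalized as above, of the Ising model with couplings $K\ge0$ on the enlarged graph. Then $\log I_b^G(a)=L_G(K(a))$, where $K_{ij}(a)=J_{ij}a_ia_j$ and $K_{io}(a)=b_ia_i$.

The function $L_G$ is convex. Its first and second partial derivatives are nonnegative by the Griffiths inequalities (Kelly and Sherman, 1968). The same holds for $L_H$, so the chain rule gives the log-supermodularity of $I_b^H$.

Given $a$ on $H$, label the copies of each edge $e$ of the enlarged graph so that their couplings satisfy $K^1_e\ge\dots\ge K^M_e$. We first show that
$$L_H(K^1,\dots,K^M)\le\sum_mL_G(K^m).\tag{9}$$
This adapts the random cluster argument of Ruozzi (2013) to unequal couplings. With $p_e=e^{2K_e}-1$,
$$e^{L_G(K)}=e^{-\sum_eK_e}\sum_A2^{-{\rm rk}(A)}\prod_{e\in A}p_e,$$
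where $A$ ranges over edge sets and ${\rm rk}(A)$ is the size of a largest forest in $A$. Rank is submodular, so the summand is log-supermodular.

For an edge set $A$ in the enlarged $H$, the set $z^m(A)$ consists of the edges with at least $m$ copies in $A$. Sorting can only increase the product of the $p_e^m$, by our labeling.

To compare ranks, choose nested forests $F_M\subseteq\dots\subseteq F_1$ with $F_m$ maximal in $z^m(A)$. Each component of $F_1-o$ lifts to $M$ disjoint trees, each with at most one edge to $o$. Thus the copies of the edges of $F_1$ form a forest. At least $\sum_m|F_m|$ of them lie in $A$, so ${\rm rk}(A)\ge\sum_m{\rm rk}(z^m(A))$. Theorem 2.3 now gives (9).

Next let $\widetilde K^m=K(z^m(a))$. Any $k$ copies of an edge $ij$ use $k$ distinct copies of $i$ and of $j$. The rearrangement inequality therefore gives $S^k:=\sum_{m\le k}(\widetilde K^m-K^m)\ge0$ coordinatewise.

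Put $c^m=\nabla L_G(K^m)$ and $c^{M+1}=0$. Then $c^1\ge\dots\ge c^{M+1}$, and convexity and summation by parts give
$$\sum_m[L_G(\widetilde K^m)-L_G(K^m)]\ge\sum_mc^m\cdot(\widetilde K^m-K^m)=\sum_k(c^k-c^{k+1})\cdot S^k\ge0.$$
Together with (9), this proves the lemma. □

Let $a_i=|u_i|$ and $r_i=\sqrt{1-a_i^2}$, and let $\lambda$ be the product law of $(a_i)_{i\in V}$. Then
$$Z(\bar H)=\int I_b^H(a)\prod_{ij\in E(H)}\psi(J_{ij}r_ir_j)\,d\lambda^{\otimes M}.$$
The map $a\mapsto r$ reverses the order of every coordinate, so each $\psi$ factor is log-supermodular in $a$. Lemma B.1 and (2), applied edge by edge, verify the hypothesis of Theorem 2.3. This proves (b).

For (c), write $h_i=(b_i,b_i')$ and sum over the signs of both coordinates to get
$$Z(H)=\int I_b^H(a)\,I_{b'}^H(r)\,d\lambda^{\otimes M}.$$
Both factors are log-supermodular in $a$. Sorting $a$ sorts $r$ in the opposite order, which leaves the product in Lemma B.1 unchanged. Theorem 2.3 applies again. □

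## C PROOF OF THEOREM 3.4

The expectations in the theorem are the first derivatives of $\log Z$. They are nonnegative because every monomial in the coordinates has a nonnegative $\sigma$-integral. The pure second derivatives are variances. It remains to show that the mixed second derivatives are nonnegative.

We use duplicate variables, as in Ginibre (1970), but apply them to the messages of the tree.

**A cone of functions.** The maps $(u,u')\mapsto(u',u)$ and $(u,u')\mapsto(-u',-u)$ commute and preserve the law of $(u,u')$ under $\sigma\otimes\sigma$. A continuous function on $[-1,1]^2$ is a sum of four components, each even or odd under each map. Let $\mathcal P$ be the set of functions whose four components are nonnegative on $\{u\ge|u'|\}$.

The cone $\mathcal P$ is closed under sums, products, and uniform limits, and its members have nonnegative integrals. It contains $u\pm u'$ and $r'\pm r$, and hence $r'$. Define $\mathcal P$ in the same way, with sixteen components, for functions of two pairs $(u,u')$ and $(v,v')$. Integrating out one pair preserves $\mathcal P$.

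**Two operators.** Regard functions of $u$ as functions on the sphere. Let $\Delta$ be the spherical Laplacian and let $Dm=r\,dm/du$. With $v=y\cdot e_1$ and $s=\sqrt{1-v^2}$, define
$$Tm=\int e^{Jx\cdot y}m\,d\sigma(y)=\int e^{Juv}\psi(Jrs)\,m(v)\,d\sigma,\qquad T'm=\int e^{Juv}\psi'(Jrs)\,m(v)\,d\sigma.$$
The first formula for $T$ commutes with rotations, so $\Delta T=T\Delta$. The infinitesimal rotation in the first two coordinates sends $m$ to $\omega_1Dm$, and $T(\omega_1g)=\omega_1T'g$ for functions $g$ of $u$. Hence $DT=T'D$.

We claim that $T\otimes T$ and $T\otimes T'$ preserve $\mathcal P$. It suffices to show that their kernels lie in $\mathcal P$. The factor $e^{J(uv+u'v')}$ does, because
$$2(uv+u'v')=(u+u')(v+v')+(u-u')(v-v').$$
The other factor is $\psi(Jrs)\chi(Jr's')$, with $\chi=\psi$ or $\chi=\psi'$. Both symmetries of a pair act by exchanging $r$ with $r'$, or $s$ with $s'$. We must therefore check four components, for $r\le r'$ and $s\le s'$:

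- The component symmetric in both exchanges is clearly nonnegative.
- The component antisymmetric in both is a nonnegative combination of terms $(r^kr'^l-r^lr'^k)(s^ks'^l-s^ls'^k)\ge0$.
- The two mixed components vanish if $\chi=\psi$. If $\chi=\psi'$, put $\ell=\psi'/\psi$, $A=\psi(Jrs)\psi(Jr's')$, and $B=\psi(Jr's)\psi(Jrs')$. They are then one quarter of
$$A[\ell(Jr's')-\ell(Jrs)]\pm B[\ell(Jr's)-\ell(Jrs')].$$
This is nonnegative because $A\ge B$ and $\ell$ is increasing.

**The induction.** Write $[f,g]=f\otimes g-g\otimes f$, where $(f\otimes g)(u,u')=f(u)g(u')$. Call a smooth function $m$ of $u$ and of the model parameters *good* if $\mathcal P$ contains
$$m\otimes m,\qquad m\otimes Dm,\qquad[-\Delta m,m],\qquad[\partial_\alpha m,m]\ \text{ for every parameter }\alpha.\tag{10}$$

The function $m=e^{bu}$ is good. The four expressions are $e^{b(u+u')}$ times, respectively,
$$1,\qquad br',\qquad(N-1)b(u-u')+b^2(u^2-u'^2),\qquad u-u'\ \text{ or }\ 0.$$

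A product of good functions $m$ and $\tilde m$ is good, by the Leibniz rule. The only term needing comment is the cross term $2[m\tilde m,Dm\,D\tilde m]$ in the third expression. It is four times the part of $(m\otimes Dm)(\tilde m\otimes D\tilde m)$ that is odd under $u\leftrightarrow u'$, so it lies in $\mathcal P$.

Finally, let $m$ be good and independent of $J$, and let $n=Tm$. The claim about $T\otimes T$ and $T\otimes T'$ gives everything in (10) for $n$ except the case $\alpha=J$.

For that case, note that $w\mapsto\int e^{w\cdot y}m\,d\sigma(y)$ equals its own Euclidean Laplacian. In polar coordinates $w=Jx$, this reads
$$\partial_J(J^{N-1}\partial_Jn)=J^{N-1}n-J^{N-3}\Delta n.$$
Since $[n,n]=[\partial_Jn,\partial_Jn]=0$, it follows that
$$\partial_J\big(J^{N-1}[\partial_Jn,n]\big)=J^{N-3}[-\Delta n,n]\in\mathcal P.$$
Integrating from $J=0$ shows that $[\partial_Jn,n]\in\mathcal P$. Thus $n$ is good, and by induction every BP message on a finite tree is good.

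**Conclusion.** Let $\alpha\ne\beta$ be parameters. If one of them is a field, root the tree at its vertex. Otherwise, root it at the endpoint of the edge $\alpha$ nearer to the edge $\beta$. Grouping the factors at the root gives $Z=\int m\tilde m\,d\sigma$, where $m$ and $\tilde m$ are good, $m$ does not depend on $\beta$, and $\tilde m$ does not depend on $\alpha$. Then
$$Z^2\,\partial_\alpha\partial_\beta\log Z=\tfrac12\iint[\partial_\alpha m,m]\,[\partial_\beta\tilde m,\tilde m]\,d\sigma\,d\sigma\ge0.\qquad\square$$

## D PROOF OF LEMMA 3.5

Following Lieb and Sokal (1981), we work with limits of zero-free polynomials. Let
$$\mathcal D=\{h\in\mathbb C^N:\ {\rm Re}\,h_1>|{\rm Im}(h_2,\dots,h_N)|\}.$$

**Lemma D.1** (Lee–Yang property)**.** *As a function of complex fields, the partition function of a sphere model is a locally uniform limit of polynomials with no zeros in $\mathcal D^V$.*

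*Proof.* At each vertex put $w=(\mathrm ih_1,h_2,\dots,h_N)$ and $Q(w)=w_1^2-\sum_{a\ge2}w_a^2$. Let $K=\{y\in\mathbb R^N:y_1>0,\ Q(y)>0\}$ and $\Gamma=K^V$. Then $\mathcal D^V$ becomes $\{{\rm Im}\,w\in\Gamma\}$. Call a real polynomial *stable* if it has no zeros there.

A single vertex contributes $\int e^{h\cdot x}d\sigma=\prod_k(1-Q(w)/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order $N/2-1$. Each factor is stable, since $Q(w)$ is never a nonnegative real when ${\rm Im}\,w\in K$. The partial products are bounded by $e^{|h|}$.

On unit vectors, $e^{Jx_i\cdot x_j}=e^{-J}e^{J|x_i+x_j|^2/2}$. Up to a constant, adding an edge therefore applies the operator $\exp(-\frac J2Q(\partial_{w_i}+\partial_{w_j}))$. This is a Gaussian average over real shifts of $h$, so it commutes with the limit of the partial products.

It thus suffices to prove the following claim. If $A$ is linear with $A\bar K\subseteq\bar\Gamma$, and $\Box=\partial_{Ae_1}^2-\sum_{a\ge2}\partial_{Ae_a}^2$, then $p_t=e^{-t\Box}p$ is stable for all stable $p$ and all $t\ge0$.

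Fix $e\in\Gamma$. Recall that a real homogeneous polynomial $P$ is hyperbolic in a direction if it is nonzero at that vector and real-rooted on every real line parallel to it. It is strictly hyperbolic if those roots are simple on the lines that avoid the origin. Its cone is the component of $\{P\ne0\}$ containing the direction, and $P$ is hyperbolic in every direction of its cone (Gårding, 1959). Consequently, $p$ is stable exactly when its homogenization is hyperbolic in direction $(e,0)$ with cone containing $\Gamma\times\{0\}$.

Strict hyperbolicity is an open condition, and it is dense among hyperbolic polynomials (Nuij, 1968). By continuity of roots, compact subsets of the cone remain in the cone under small perturbations. By Hurwitz's theorem, we may therefore perturb first $A$ and then $p$, and assume the following:

- The homogenization of $p$ is strictly hyperbolic.
- $\Gamma$ is redefined as the cone of the top-degree part of $p$.
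- $A(\bar K\setminus\{0\})\subset\Gamma$.

The top-degree part of $p_t$ does not depend on $t$. Suppose that strict hyperbolicity first fails at time $t_*>0$. Then $p_t$ is stable for $t\le t_*$, and $s\mapsto p_{t_*}(w_*+se)$ has a multiple root at $0$ for some real $w_*$.

Let $q$ be the lowest homogeneous part of $p_{t_*}(w_*+\cdot)$, of degree $k$. By Hurwitz's theorem, both
$$q=\lim_{\epsilon\downarrow0}\epsilon^{-k}p_{t_*}(w_*+\epsilon\,\cdot)\qquad\text{and}\qquad e^{\Box}q=\lim_{\epsilon\downarrow0}\epsilon^{-k}p_{t_*-\epsilon^2}(w_*+\epsilon\,\cdot)$$
are stable. In particular $q(e)\ne0$, so $k\ge2$, and we may assume that $q(e)>0$. The polynomial
$$(e^\Box q)(se)=q(e)s^k+(\Box q)(e)s^{k-2}+\cdots$$
has real roots that sum to zero, so $(\Box q)(e)\le0$. By the Gauss–Lucas theorem, $B=\partial_e^{k-2}q$ is a stable quadratic form. It is positive on $\Gamma$, and $\Box B=(k-2)!\,(\Box q)(e)\le0$.

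On the other hand, $B\circ A$ is positive on $\bar K\setminus\{0\}$, so it attains its minimum on $\{y\in K:Q(y)=1\}$. After a Lorentz transformation, which leaves $\Box$ unchanged, the minimum is at $e_1$. The matrix $\beta$ of $B\circ A$ then has $\beta_{11}>0$ and $\beta_{1a}=0$ for $a\ge2$.

Real-rootedness of $B(Ae_a+sAe_1)=\beta_{aa}+s^2\beta_{11}$ forces $\beta_{aa}\le0$. Hence $\Box B=2(\beta_{11}-\sum_{a\ge2}\beta_{aa})>0$, a contradiction. □

We now prove Lemma 3.5. By Hurwitz's theorem, $Z\ne0$ on $\mathcal D^V$. Let $v$ be one of the vectors $e_1,e_1+\mathrm ie_2,\dots,e_1+\mathrm ie_N$, which span $\mathbb C^N$. Adding $sv$ with ${\rm Re}\,s\ge0$ to one field preserves $\mathcal D^V$. Factoring the approximating polynomials in $s$ shows that ${\rm Re}\,\partial_v\log Z\ge0$.

Add $te_1$ to all fields, and add further vectors $y$ and $y'$ at $i$ and $j$. The fields remain in $\mathcal D$ on the domain ${\rm Re}\,t>-\eta/2$, $|y|,|y'|<\eta/4$. There, each $\partial_v\log Z$ has nonnegative real part, and its modulus at the origin is at most $\sqrt2$.

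Such functions are uniformly bounded on compact subsets, and by Cauchy's estimates so are their derivatives. Hence $\langle u_i\rangle$ and $\langle x_i\cdot x_j\rangle$ are holomorphic and locally bounded on ${\rm Re}\,t>-\eta/2$, uniformly over all models in the class.

For real $t$, the conditional law of a spin given the others is $\sigma_h\propto e^{h\cdot x}\sigma$, with $h\cdot e_1\ge t-Cd$. For a 1-Lipschitz $\varphi$,
$$\Big|\nabla_h\int\varphi\,d\sigma_h\Big|=|{\rm Cov}_{\sigma_h}(\varphi,x)|\le\int\Big|x-\frac h{|h|}\Big|^2d\sigma_h,$$
and this is at most $1/(2Cd)$ for all large $t$. The Wasserstein influences on each spin then sum to at most $1/2$. By the comparison theorem of Dobrushin (1970), two models that agree on a ball of radius $k$ have expectations differing by $O(2^{-k})$ at such $t$.

If the lemma failed, there would be pairs of models agreeing on ever larger balls whose expectations at $t=0$ differ by more than $\epsilon$. These differences are locally bounded and tend to zero on a real ray. By Vitali's theorem they tend to zero at $t=0$, a contradiction. □

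## E PROOF OF THEOREM 3.8

If $\alpha=0$, the bound is Corollary 3.3. If $N=2$ and $\alpha\le\pi/4$, rotate the fields into the first quadrant and apply Theorems 3.2(c) and 2.2.

For the converse, take a cycle of length $L$ with all couplings equal to $\delta$. Let $C_i$ be the covariance matrix of $\sigma_{h_i}\propto e^{h_i\cdot x}\sigma$. We claim that
$${\rm tr}(C_1\cdots C_L)<0\quad\Longrightarrow\quad Z<Z_{\rm B}\ \text{ for all small }\delta>0.\tag{11}$$

Perron eigenfunctions of the transfer operators in the two directions give a BP fixed point. Normalize each message $m_{i\to j}(y)$ to be an average of $e^{\delta x\cdot y}$, so that $|\log m_{i\to j}|\le\delta$. The beliefs are
$$\tau_i=c_if_i\prod_{j\sim i}m_{j\to i}\,\sigma,\qquad\tau_{ij}=k_{ij}\cdot(\tau_i\otimes\tau_j),\qquad k_{ij}(x,y)=\frac{c_{ij}e^{\delta x\cdot y}}{m_{j\to i}(x)\,m_{i\to j}(y)},$$
with normalizing constants $c_i$ and $c_{ij}$. The messages cancel, giving $F_{\rm B}(G,\tau)=\sum\log c_i+\sum\log c_{ij}$ and
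$$Z\,e^{F_{\rm B}(G,\tau)}=\int\prod_{ij}k_{ij}\prod_id\tau_i=1+\int\prod_{ij}(k_{ij}-1)\prod_id\tau_i.$$
The second equality holds because $k_{ij}-1$ has mean zero in each argument. It is the loop series of Chertkov and Chernyak (2006) for a single cycle.

Up to $O(\delta^2)$, the function $k_{ij}-1$ is $\delta\,x\cdot y$ plus a function of $x$ plus a function of $y$. Centering in both arguments gives
$$k_{ij}-1=\delta(x-\bar x_i)\cdot(y-\bar x_j)+O(\delta^2),$$
where $\bar x_i$ is the mean of $\tau_i$. The last integral above is therefore $\delta^L{\rm tr}(C_1\cdots C_L)+O(\delta^{L+1})$. Since $e^{-F_{\rm B}(G,\tau)}\le Z_{\rm B}$, this proves (11).

Now take $h_i=bn_i$ with unit vectors $n_i$. As $b\to\infty$, Laplace's method gives $bC_i\to P_i=I-n_in_i^{\mathsf T}$. It remains to find allowed directions with ${\rm tr}(P_1\cdots P_L)<0$.

If $N=2$ and $\alpha>\pi/4$, take three directions at angles $-\beta,0,\beta$, with $\pi/4<\beta<\min(\alpha,\pi/2)$. The trace is $\cos^2\beta\cos2\beta<0$.

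If $N\ge3$ and $\alpha>0$, take closely spaced points along a closed, piecewise geodesic curve based at $e_1$. As the spacing tends to zero, the product of the projections tends to parallel transport around the curve, acting on $e_1^\perp$.

For a plane $\Pi\subseteq e_1^\perp$ and large $k$, the allowed cap contains a geodesic triangle with a vertex at $e_1$ and area $\pi/k$, lying in the span of $e_1$ and $\Pi$. Transport around it rotates $\Pi$ by $\pi/k$ and fixes the orthogonal complement of $\Pi$ in $e_1^\perp$. Traversing it $k$ times therefore acts as $-I$ on $\Pi$.

Do this in turn for $\lfloor(N-1)/2\rfloor$ mutually orthogonal planes. The resulting transport has trace $1-N$ if $N$ is odd and $3-N$ if $N$ is even. Both are negative. □
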